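\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\CNN{\operatorname{CNN}_{eq}}

\begin{document}

\title{A Short Proof of the Equivariant Error Bound for\\ Rotation Equivariant Proximal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotation equivariant convolutional networks serve as proximal operators in deep unfolding methods for image restoration. On a pixel grid their equivariance is only approximate. Fu, Xie, Meng and Xu bounded the error of an $N$-layer ReLU network, at an arbitrary rotation angle, by $C_1h^2+C_2pht^{-1}$, where $h$ is the mesh size, $p$ the filter size and $t$ the order of the group. We give a short, self-contained proof of this theorem. Every feature map is a difference of two semiconvex functions which, after normalization, obey the same bounds as the input image. The Hermite--Hadamard inequality then controls the effect of rotating the sampling grid, and one scalar recursion gives both terms of the bound. No feature map is ever differentiated. The constants also improve: $C_1$ loses a factor $N$ and its double sum, and $C_2$ no longer depends on the image size.
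\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{eep} unfolding turns an iterative restoration algorithm into a network in which the proximal operator is learned from data. A rotation invariant regularizer has a rotation equivariant proximal operator \cite{celledoni}, so it is natural to build this module from equivariant convolutions. Fu et al.\ \cite{fu} did so with F-Conv \cite{fconv}. Their main theorem bounds the equivariant error of the resulting network for every depth and every angle.

The error has two sources. The filters are sampled on a square grid, which most rotations do not preserve, and the network carries only $t$ orientations. The first source is the harder one. For a single layer, an $O(h^2)$ estimate is known when the input has a bounded Hessian \cite{fconv}. To iterate that estimate one must follow the first and second derivatives of the feature maps through the network. Moreover, a feature map that has passed through a ReLU generally has corners, so its Hessian is not bounded at all.

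In this study we replace the Hessian bound by its one-sided version, semiconvexity. This property survives maxima, and it suffices for second-order quadrature. Our contributions are the following.

1) We prove the theorem of \cite{fu} from two elementary lemmas and one recursion. The proof treats the ReLU directly and invokes no earlier equivariance estimate.

2) We treat all angles at once. No intermediate theorem for the angles in the group is needed.

3) We obtain smaller constants under the same hypotheses, and a bound that is uniform over the whole plane.

Section 2 reviews earlier work and credits the ideas that we borrow. Section 3 fixes the model and states the lemmas and the theorem. Section 4 gives two examples that explain the conventions of the model, and Section 5 concludes. The complete proofs are in the Appendix.

\section{Related Work}

\subsection{Error Analysis for Group Equivariant CNNs}

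Group equivariant CNNs were introduced by Cohen and Welling \cite{cohen} for symmetries of the pixel grid. Filter parametrization \cite{weiler,fconv} allows finer rotation groups at the price of a discretization error. Xie et al.\ \cite{fconv} bounded this error for one layer and for rotations in the group. From that work we take the idea of comparing the sums over a grid and over its rotated copy with one rotation invariant integral.

The closest work is \cite{fu}, whose Theorem 1 is the result reproved here. Later papers quote it \cite{bai} or derive related bounds for other architectures \cite{liu,asisr,tan}. Two further devices that we use are standard: rounding an angle to the nearest group element (see, e.g., \cite{walters}), and accumulating layerwise errors through Lipschitz constants (see, e.g., \cite{rotdcf,berndt}).

The proof in \cite{fu} is placed in supplementary material that we have not been able to consult. Our comparisons therefore refer to the printed theorem and its constants, and we take the definitions of the layers from \cite{fconv}.

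\subsection{Convexity in ReLU Networks and in Quadrature}

A ReLU network is a difference of convex functions of its input. Zhang, Naitzat and Lim \cite[Section 5]{zhang} construct such a decomposition by separating the weights according to sign and using $\max\{u-v,0\}=\max\{u,v\}-v$. Our Lemma 1 is their recursion, applied to functions of the spatial position and with semiconvexity in place of convexity. The closure properties of semiconvex functions are classical \cite{cannarsa}, and the Hermite--Hadamard inequality on a rectangle can be found in \cite{dragomir}.

None of these tools is new. What we add is their combination, which we have not seen applied to the equivariant error.

\section{Equivariant Error Analysis}

\subsection{General Framework of Equivariant CNNs}

An image $X$ of size $H\times W\times n_0$ consists of samples, at mesh size $h$, of latent functions $r_c:\R^2\to\R$. A $p\times p$ filter consists of the samples of a latent function on the grid
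\[
\Lambda=\{(jh-R,\;kh-R):1\le j,k\le p\},\qquad R=(p+1)h/2 .
\]
Let $J_i$ be the set of scalar channels of layer $i$, and let $n_i=|J_i|$. The feature maps of the $N$-layer network $\CNN$ are $f^0_c=r_c$ and
\begin{equation}\label{net}
f^i_a(x)=\sigma_i\Big(\sum_{b\in J_{i-1}}\sum_{\delta\in\Lambda}\varphi^i_{a,b}(\delta)\,f^{i-1}_b(x-\delta)\Big),\qquad a\in J_i,\quad 1\le i\le N,
\end{equation}
where each $\sigma_i$ is the ReLU or the identity. At pixel positions, (\ref{net}) is the usual discrete convolution. At general $x\in\R^2$ it defines the latent function of the feature map.

Let $S\leqslant O(2)$ have order $t$; reflections are allowed. The group permutes each $J_i$, acts trivially on $J_0$ and $J_N$, and ties the filters together by
\begin{equation}\label{share}
\varphi^i_{Ua,Ub}(U\delta)=\varphi^i_{a,b}(\delta),\qquad U\in S,\quad \delta\in\R^2 .
\end{equation}
This is all that we need to know about the architecture. In the networks of \cite{fconv,fu}, each hidden channel carries an orientation $A\in S$, which $U$ sends to $UA$. The input, intermediate and output filters have the forms $\varphi_{in}(A^{-1}\delta)$, $\varphi_{A^{-1}B}(A^{-1}\delta)$ and $\varphi_{out}(B^{-1}\delta)$, where $A$ and $B$ are the orientations of $a$ and $b$. Each is unchanged by $(A,B,\delta)\mapsto(UA,UB,U\delta)$, so (\ref{share}) holds.

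An image is rotated by rotating its latent function and sampling again. Let $A_\theta$ be the rotation by $\theta$, and let $\tilde f^i_a$ be the feature maps of the rotated input $\tilde f^0_c(x)=r_c(A_\theta^{-1}x)$. The entries of the equivariant error $\CNN[\pi_\theta](X)-\pi_\theta[\CNN](X)$ are then the values at the pixels of
\begin{equation}\label{err}
E_a(x)=\tilde f^N_a(x)-f^N_a(A_\theta^{-1}x),\qquad a\in J_N .
\end{equation}

Throughout, we assume the hypotheses of \cite[Theorem 1]{fu}. For every input channel $r_c$, every filter $\varphi^i$ of layer $i$ and every $x\in\R^2$,
\begin{equation}\label{hyp}
\begin{aligned}
&|r_c(x)|\le F_0, &&\|\nabla r_c(x)\|\le G_0, &&\|\nabla^2 r_c(x)\|\le H_0,\\
&|\varphi^i(x)|\le F_i, &&\|\nabla\varphi^i(x)\|\le G_i, &&\|\nabla^2\varphi^i(x)\|\le H_i,
\qquad \varphi^i(x)=0\ \text{ if }\|x\|\ge R .
\end{aligned}
\end{equation}
Here vectors carry the Euclidean norm, matrices carry the operator norm, and $F_1,\dots,F_N>0$. We write
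\[
\F_i=\prod_{m=1}^{i}n_{m-1}p^2F_m,\qquad \F_0=1,\qquad \F=\F_N,\qquad M_i=H_iF_0+2G_iG_0+F_iH_0 .
\]

\subsection{A Decomposition Principle for Feature Maps}

A continuous function $u$ is \emph{$M$-semiconvex} if $u(x)+\frac M2\|x\|^2$ is convex. Equivalently,
\[
\Delta_zu(x):=u(x+z)+u(x-z)-2u(x)\ge-M\|z\|^2\qquad\text{for all }x,z\in\R^2 .
\]
The first description shows that this property is preserved by maxima and by convex combinations. The second shows that it is preserved by composition with an isometry of the plane. Hence the class
\[
\K_i=\{u:\R^2\to[0,F_i]\ :\ u\text{ is $G_i$-Lipschitz and $H_i$-semiconvex}\},\qquad 0\le i\le N,
\]
is closed under the same three operations. It also contains $0$. Write $w_\pm=\max\{\pm w,0\}$. The bounds (\ref{hyp}) are unchanged by a change of sign, so
\begin{equation}\label{parts}
(r_c)_\pm\in\K_0,\qquad (\varphi^i)_\pm\in\K_i .
\end{equation}

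The single class $\K_0$ describes the feature maps of all layers.

\begin{Lem}\label{lem1}
Every feature map can be written as $f^i_a=\F_i\,(u-v)$ with $u,v\in\K_0$.
\end{Lem}

The reason is that a convolution forms convex combinations of translates, up to sign and scale, while a ReLU forms a maximum.

\subsection{Rotation of the Sampling Grid}

The next lemma says that the sums in (\ref{net}) change only to second order when the grid is rotated.

\begin{Lem}\label{lem2}
Let $\varphi$ be a filter of layer $i$, let $u,v\in\K_0$, and put $\psi=\varphi\cdot(u-v)$. For every $V\in O(2)$,
\[
\Big|\sum_{\delta\in V\Lambda}\psi(\delta)-\sum_{\delta\in\Lambda}\psi(\delta)\Big|\le\frac32\,p^2M_ih^2 .
\]
\end{Lem}

A one-sided hypothesis gives a two-sided estimate here for the following reason. The midpoint rule underestimates the integral of a convex function, and the trapezoidal rule overestimates it. For semiconvex functions both statements hold up to a second-order term. For a function that vanishes when $\|x\|\ge R$, the two rules give the same sum over $\Lambda$.

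\subsection{Theoretical Analysis for the Entire Network}

We can now state the result. Its last assertion is Theorem 1 of \cite{fu}.

\begin{Thm}\label{thm}
Assume (\ref{net}), (\ref{share}) and (\ref{hyp}). For every angle $\theta$, every $a\in J_N$ and every $x\in\R^2$,
\begin{equation}\label{main}
|E_a(x)|\le C_1'h^2+C_2'pht^{-1},
\end{equation}
where
\[
C_1'=\frac32\,\F\sum_{i=1}^N\Big(\frac{H_iF_0}{F_i}+2\frac{G_iG_0}{F_i}+H_0\Big),\qquad C_2'=2\pi NG_0\F .
\]
In particular, entry by entry,
\begin{equation}\label{orig}
\big|\CNN[\pi_\theta](X)-\pi_\theta[\CNN](X)\big|\le C_1h^2+C_2pht^{-1},
\end{equation}
where
\begin{align*}
C_1&=2N\F\sum_{i=1}^N\Big(\frac{H_iF_0}{F_i}+2\frac{G_i}{F_i}\sum_{m=1}^{i-1}\frac{G_mF_0}{F_m}+2\frac{G_iG_0}{F_i}+H_0\Big),\\
C_2&=2\pi G_0\F\big(2\max\{H,W\}p^{-1}+2N\big).
\end{align*}
\end{Thm}

The proof looks at the rotated image in coordinates centered at $x$ and turned by an element $U\in S$. In these coordinates the network has its original filters, but they are sampled on $U^{-1}\Lambda$. Lemmas 1 and 2 restore the grid one layer at a time. We record three observations.

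(I) We have $C_1'\le 3C_1/(4N)$. The double sum in $C_1$ couples the gradients of filters from different layers. It does not arise here because Lemma 1 uses only the sizes of the filters. The derivatives of a filter enter once, in its own layer.

(II) We have $C_2'\le C_2/2$, and $C_2'$ does not involve $H$ or $W$. Since the coordinates are centered at $x$, the mismatch between $U$ and $A_\theta$ acts only across the receptive field, which has radius at most $NR$.

(III) If $A_\theta\in S$, the second term of (\ref{main}) can be dropped. This is the case $U=A_\theta$ of inequality (\ref{final}) in the proof.

\section{Examples}

The printed statement in \cite{fu} does not specify how channels are counted or how the image boundary is treated. The following examples show that (\ref{orig}) requires the conventions of Section 3.1. They are not used in the proof.

\subsection{Counting the Channels}

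Our $n_i$ counts every orientation as a channel, as in \cite[Theorem 2]{asisr}. Take $N=p=2$, one input channel, one output channel, and one hidden feature with $t$ orientations. Let every filter be the same smooth radial function, equal to $1$ on $\Lambda$ and vanishing for $\|x\|\ge R$. Let $r\ge0$ be smooth and supported within distance $h/4$ of $(h,h)$, with $r(h,h)=1$.

The output at the origin is $t\sum_{\delta,\delta'\in\Lambda}r(-\delta-\delta')=t$. After a rotation by $\pi/4$ the support of $r$ misses $\{-h,0,h\}^2$, and the output at the origin is $0$. The error is thus $t$. If we counted $n_1=1$, the right side of (\ref{orig}) would stay bounded as $t\to\infty$.

If the network averages over orientations instead of summing, the factor $1/t$ can be absorbed into the filters. Theorem 1 then gives the bound with the smaller channel count as well.

\subsection{Treating the Boundary}

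Near the image boundary, (\ref{net}) uses the latent functions rather than zero padding. Take $N=n_0=n_1=1$ and $r\equiv1$, with $F_0=1$ and $G_0=H_0=0$. Fix a nonzero smooth radial filter $\varphi\ge0$ supported in the unit disc. Let $p$ be odd, let $h=2/(p+1)$, and let the pixels be $h\mathbb{Z}^2\cap[-4,4]^2$. The right side of (\ref{orig}) is $2p^2H_1h^2\le8H_1$.

Zero padding lowers the output at $x=(4,0)$ by $\sum_{\delta\in\Lambda,\,\delta_1<0}\varphi(\delta)$, which tends to infinity with $p$. It has no effect at $A_{\pi/4}^{-1}x$, whose distance from the boundary exceeds $1$. So (\ref{orig}) would fail with zero padding.

\section{Conclusion}

We have reproved the equivariant error bound of Fu et al., with smaller constants, by describing all feature maps through one class of semiconvex functions. Convolutions and ReLUs preserve this description, and the Hermite--Hadamard inequality turns it into a second-order estimate.

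Two questions remain. The factor $\F$ is a worst-case gain, and it would be useful to replace it by a quantity that is smaller for trained networks. It would also be of interest to find a similar class for normalization and attention layers, which the model (\ref{net}) does not include.

\appendices
\section{Proofs}

\begin{proof}[Proof of Lemma 1]
For $i=0$, write $r_c=(r_c)_+-(r_c)_-$ and use (\ref{parts}). Suppose that the claim holds for layer $i-1$. The sum in (\ref{net}) has $n_{i-1}p^2$ terms. Since $\K_0$ is closed under translation, each term has the form
\[
|\varphi^i_{a,b}(\delta)|\,\F_{i-1}\,(u_{b,\delta}-v_{b,\delta}),\qquad u_{b,\delta},v_{b,\delta}\in\K_0,
\]
where we exchange the two functions if the weight is negative. The numbers $\lambda_{b,\delta}=|\varphi^i_{a,b}(\delta)|/(n_{i-1}p^2F_i)$ have sum at most $1$. Since $\K_0$ is convex and contains $0$, it contains $u=\sum\lambda_{b,\delta}u_{b,\delta}$ and $v=\sum\lambda_{b,\delta}v_{b,\delta}$. The sum in (\ref{net}) equals $\F_i(u-v)$. Its ReLU equals $\F_i(\max\{u,v\}-v)$, and $\max\{u,v\}\in\K_0$.
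\end{proof}

\begin{proof}[Proof of Lemma 2]
Put $M=M_i$. If $w\in\K_i$ and $u\in\K_0$, then $wu$ is $M$-semiconvex. Indeed, since $w,u\ge0$,
\[
\Delta_z(wu)(x)=u(x)\Delta_zw(x)+w(x)\Delta_zu(x)+\sum_\pm\big(w(x\pm z)-w(x)\big)\big(u(x\pm z)-u(x)\big)\ge-M\|z\|^2 .
\]
Checking the two signs of $\varphi$ gives
\[
\psi=\max\{\varphi_+u,\ \varphi_-v\}-\max\{\varphi_+v,\ \varphi_-u\}.
\]
Let $q$ be either maximum. By (\ref{hyp}) and (\ref{parts}), $q$ is nonnegative, is $M$-semiconvex, and vanishes for $\|x\|\ge R$. It suffices to show that its sums over $\Lambda$ and $V\Lambda$ differ by at most $\frac34p^2Mh^2$.

Let $Q$ be a square with side $h$ and center $c$. The mean of a convex function over $Q$ is at least its value at $c$, as one sees by pairing points symmetric about $c$. The mean is at most the average of the four vertex values, because the function lies below its bilinear interpolant. Applying this Hermite--Hadamard inequality to $q(x)+\frac M2\|x-c\|^2$ gives
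\[
q(c)\ \le\ \frac1{h^2}\int_Qq+\frac{Mh^2}{12}\ \le\ \frac14\sum_{\xi\text{ vertex of }Q}q(\xi)+\frac{Mh^2}{4}.
\]
Sum the first inequality over the $p^2$ squares centered at the points of $\Lambda$, and use $q\ge0$ outside them. Sum the second over the $(p+1)^2\le4p^2$ squares that tile $[-R,R]^2$. In this tiling each point of $\Lambda$ is a vertex of four squares, and $q$ vanishes at all other vertices. We obtain
\[
-\frac23\,p^2Mh^2\ \le\ \sum_{\delta\in\Lambda}q(\delta)-\frac1{h^2}\int_{\R^2}q\ \le\ \frac1{12}\,p^2Mh^2 .
\]
The function $q\circ V$ has the same three properties and the same integral as $q$. Hence $\sum_{\Lambda}q$ and $\sum_{V\Lambda}q$ lie in one interval of length $\frac34p^2Mh^2$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Fix $x\in\R^2$ and $U\in S$. Put $y=A_\theta^{-1}x$ and $g^i_a(z)=\tilde f^i_{Ua}(x+Uz)$. In the recursion (\ref{net}) for $\tilde f^i_{Ua}$, substitute $Ub$ for $b$ and $U\delta$ for $\delta$. By (\ref{share}),
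\begin{equation}\label{turned}
g^i_a(z)=\sigma_i\Big(\sum_{b\in J_{i-1}}\sum_{\delta\in U^{-1}\Lambda}\varphi^i_{a,b}(\delta)\,g^{i-1}_b(z-\delta)\Big).
\end{equation}
Define
\[
\varepsilon_i=\max\big\{|g^i_a(z)-f^i_a(y+z)|\ :\ a\in J_i,\ \|z\|\le(N-i)R\big\}.
\]
Since $S$ acts trivially on $J_N$, we have $\varepsilon_N=\max_a|E_a(x)|$. Since $g^0_c(z)=r_c(y+A_\theta^{-1}Uz)$, we have $\varepsilon_0\le G_0NR\,\|U-A_\theta\|$.

Let $i\ge1$ and $\|z\|\le(N-i)R$. Two replacements turn the right side of (\ref{turned}) into $f^i_a(y+z)$.

First, replace $g^{i-1}_b(z-\delta)$ by $f^{i-1}_b(y+z-\delta)$. Only points with $\|\delta\|<R$ contribute, and for them $\|z-\delta\|\le(N-i+1)R$. So the sum changes by at most $n_{i-1}p^2F_i\,\varepsilon_{i-1}$.

Second, replace $U^{-1}\Lambda$ by $\Lambda$. The map $\delta\mapsto y+z-\delta$ is an isometry, so by Lemma 1 the function $\delta\mapsto f^{i-1}_b(y+z-\delta)$ has the form $\F_{i-1}(u-v)$ with $u,v\in\K_0$. By Lemma 2, applied for each $b$, the sum changes by at most $n_{i-1}\F_{i-1}\cdot\frac32p^2M_ih^2$.

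As $\sigma_i$ is $1$-Lipschitz and $\F_i=n_{i-1}p^2F_i\F_{i-1}$, it follows that
\[
\frac{\varepsilon_i}{\F_i}\le\frac{\varepsilon_{i-1}}{\F_{i-1}}+\frac32\,\frac{M_i}{F_i}\,h^2 .
\]
Summing over $i=1,\dots,N$ gives
\begin{equation}\label{final}
|E_a(x)|\le C_1'h^2+\F G_0NR\,\|U-A_\theta\| .
\end{equation}
The rotations in $S$ form a subgroup of order at least $t/2$, and their angles are equally spaced. We can therefore choose $U$ to be a rotation whose angle is within $2\pi/t$ of $\theta$, so that $\|U-A_\theta\|\le2\pi/t$. Since $R\le ph$, this proves (\ref{main}). Finally, (\ref{orig}) follows because $C_1'\le C_1$ and $C_2'\le C_2$.
\end{proof}

\end{document}
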